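# Limits of extreme inequalities and nonmeasurable extreme inequalities for infinite group problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dey, Richard, Miller and Li proved that the one-row infinite group problem has discontinuous extreme inequalities. Their examples are pointwise limits of continuous ones. We determine exactly what such limits produce, for any number of rows and any nonzero right-hand side. The limits of sequences of continuous piecewise linear facets are the minimal functions of Baire class one, and the transfinitely iterated limits are the Borel minimal functions. New facets appear at every countable stage of the iteration, and some facet of Baire class two is not reached in two stages. We then show that nonmeasurable extreme inequalities cannot be omitted. We construct a minimal function of Baire class one, with nine values, that is not extreme, although both terms in every nontrivial convex decomposition of it are Lebesgue nonmeasurable. Finally, for minimal functions that are continuous from one side at the origin, we give a necessary and sufficient subgroup test for extremality.

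## 1 Introduction

The infinite group problem of Gomory and Johnson [9, 11] relaxes $m$ rows of a simplex tableau of an integer program. Each of its valid inequalities is a formula that yields a cutting plane for every tableau with the given right-hand side. Let $I^m=\mathbb R^m/\mathbb Z^m$, with origin $o$ and the usual translation-invariant metric $d$. Throughout, $m\ge1$ and $r\in I^m\setminus\{o\}$ are arbitrary.

**Definition 1** ([11])**.** *$PI(r,m)$ is the set of finitely supported functions $t:I^m\to\mathbb Z_+$ with $\sum_u u\,t(u)=r$.*

**Definition 2** ([9, 10, 11])**.** *A function $\phi:I^m\to\mathbb R_+$ with $\phi(o)=0$ and $\phi(r)=1$ is valid if $\sum_u\phi(u)t(u)\ge1$ for all $t\in PI(r,m)$. It is tight at $t$ if equality holds. A valid function $\phi$ is*

1. *minimal if no other valid function $\theta$ satisfies $\theta\le\phi$;*
2. *extreme if it is not the average of two distinct valid functions;*
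3. *a facet if no other valid function is tight wherever $\phi$ is tight.*

Facets are extreme, and extreme functions are minimal. If a minimal function is the average of two valid functions, then both are minimal.

**Theorem 3** ([9, 11])**.** *A function $\phi:I^m\to\mathbb R_+$ with $\phi(o)=0$ is valid and minimal if and only if it is subadditive and satisfies the symmetry condition $\phi(x)+\phi(r-x)=1$ for all $x$.* □

By a *triple* we mean three points $x,y,z$, not necessarily distinct, with $x+y+z=r$. Under the symmetry condition, subadditivity is equivalent to

$$\phi(x)+\phi(y)+\phi(z)\ge1\quad\text{for every triple }(x,y,z).\tag{1}$$

A triple is *tight* if equality holds in (1).

Dey, Richard, Miller and Li [7] proved that three families of discontinuous piecewise linear functions are extreme for $PI(r,1)$. All three are pointwise limits of continuous extreme functions. They also showed that pointwise limits of minimal functions are minimal [7, Proposition 29]. Their extremality proofs use a regularity result [7, Proposition 14]: if a piecewise linear function is linear and increasing to the right of the origin, then the terms of its convex decompositions are continuous wherever it is.

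Later work developed each of these themes. Basu, Conforti, Cornuéjols and Zambelli [1] used a limit to construct a facet that is not piecewise linear. For rational $r$, every *continuous* minimal function is a uniform limit of extreme functions; see Basu, Hildebrand and Molinaro [6] for $m=1$ and Lebair and Basu [15] for all $m$. Köppe and Zhou [14] found an extreme function that is discontinuous throughout two intervals. Basu, Conforti and Di Summa [2] used a Hamel basis to build one that is discontinuous everywhere. Köppe and Zhou [13] also gave a non-extreme piecewise linear minimal function that has no piecewise continuous decomposition. That function does have a Borel decomposition.

We answer two questions that these results leave open. Which discontinuous inequalities are limits of continuous extreme ones? Are inequalities beyond the reach of such limits ever needed to decompose those within it?

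**Definition 4.** *Let $\mathcal B_0$ be the set of continuous real functions on $I^m$, and let $\mathcal L_0$ be the set of continuous piecewise linear facets of $PI(r,m)$. For a countable ordinal $\alpha\ge1$, let $\mathcal B_\alpha$ and $\mathcal L_\alpha$ consist of the pointwise limits of sequences in $\bigcup_{\beta<\alpha}\mathcal B_\beta$ and $\bigcup_{\beta<\alpha}\mathcal L_\beta$, respectively.*

The sets $\mathcal B_\alpha$ are the Baire classes, and their union is the set of Borel functions. A function is in $\mathcal B_\alpha$ exactly when the preimages of open sets have Borel class $\mathbf\Sigma^0_{\alpha+1}$. For $\alpha=1$ this means that they are $F_\sigma$; see [12, Section 24].

**Theorem 5.** *Let $\phi:I^m\to\mathbb R$.*

1. *$\phi\in\mathcal L_1$ if and only if $\phi$ is minimal and $\phi\in\mathcal B_1$.*
2. *$\phi\in\mathcal L_\alpha$ for some countable $\alpha$ if and only if $\phi$ is minimal and Borel.*
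3. *If $\phi$ is minimal, then it is an almost everywhere limit of a sequence in $\mathcal L_0$ if and only if it is Lebesgue measurable.*

This is an exact converse to [7, Proposition 29] for limits of continuous facets. In particular, what is observed in [7] for three families holds for every extreme function of Baire class one. This includes all discontinuous piecewise linear extreme functions, in any dimension.

The existence result of [7] says that $\mathcal L_1$ contains extreme functions outside $\mathcal B_0$. It is the first case of the next theorem.

**Theorem 6.** *For every countable ordinal $\alpha\ge1$, some facet of $PI(r,m)$ belongs to $\mathcal L_\alpha$ but to no $\mathcal B_\beta$ with $\beta<\alpha$. Moreover, some facet belongs to $\mathcal B_2\setminus\mathcal L_2$.*

Thus part 1 of Theorem 5 does not extend to the second stage. Our third result answers the second question.

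**Theorem 7.** *There is a minimal function $\phi\in\mathcal L_1$, taking nine rational values, such that*

1. *$\phi$ is not extreme, and*
2. *every valid function $\theta\ne\phi$ that is tight wherever $\phi$ is tight is Lebesgue nonmeasurable.*

*Consequently, both terms in every nontrivial convex decomposition of $\phi$ into two valid functions are nonmeasurable. There are extreme functions that are tight wherever $\phi$ is tight, and all of them are nonmeasurable.*

The example in [2] shows that very irregular extreme functions exist. Theorem 7 shows that they can be the only ones available. It also replaces "piecewise continuous" in the result of [13] by "measurable", although our function, unlike theirs, is not piecewise linear.

In Section 2 we develop the approximation tools and prove Theorem 5. In Section 3 we construct three families of discontinuous inequalities and prove Theorems 6 and 7. In Section 4 we show that one-sided continuity at the origin restores regularity and gives an exact extremality test. We conclude in Section 5.

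## 2 Proving that minimal functions of $PI(r,m)$ are limits of continuous facets

For a function $f$ on $I^m$, put $f^*(x)=1-f(r-x)$. The symmetry condition reads $f^*=f$. The map $f\mapsto f^*$ is an order-reversing involution, so it commutes with the pointwise median $\operatorname{med}$ of three functions.

We begin with continuous functions, for which we use the $(m+1)$-slope theorem.

**Theorem 8** ([5, Theorem 1.7])**.** *Let $\theta$ be a continuous piecewise linear minimal function with at most $m+1$ gradients. If $\theta$, viewed on $\mathbb R^m$, does not factor through a linear map to $\mathbb R^{m-1}$, then $\theta$ is a facet.* □

For rational $r$, the next proposition is due to [6, 15]. We use it only as a tool, and include a proof along the same general lines because we need arbitrary $r$.

**Proposition 9.** *Every continuous minimal function $\phi$ is a uniform limit of members of $\mathcal L_0$.*

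*Proof.* Set $h_0=0$. For $x\in I^{k-1}$ and $|t|\le\frac12$, define

$$h_k(x,t)=\operatorname{med}\{t,\ h_{k-1}(x)+\tfrac12-t,\ h_{k-1}(x)-\tfrac12-t\}.$$

By induction, $|h_k|\le\frac12$ and $h_k(x,\pm\frac12)=h_{k-1}(x)$, and $h_k$ is an odd continuous piecewise linear function on $I^k$. Its gradients lie in $V_k=\{e_k\}\cup(V_{k-1}-e_k)$, where $V_0=\{0\}$. The set $V_k$ is the vertex set of a $k$-simplex with $0$ in its interior. Hence

$$\gamma(x)=\min_{z\in x+\mathbb Z^m}\ \max_{v\in V_m}v\cdot z$$

is continuous, subadditive and positive except at $o$, where it vanishes.

Fix $0<\epsilon<\frac12$ and let $g=(1-2\epsilon)\phi+\epsilon$. Then $g^*=g$, $g\ge g(o)=\epsilon$, and the sum of $g$ over any triple is at least $1+\epsilon$. By uniform continuity we can choose $L$ so large that $u=L\gamma$ satisfies $u(r)\ge1$ and

$$g(x)\le g(p)+u(x-p)+\epsilon/3\qquad\forall x,p.\tag{2}$$

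Let $\mathcal T$ be the set of continuous piecewise linear functions on $I^m$ with gradients in $LV_m$. It contains $u$ and is closed under translations, addition of constants, maxima, minima and $*$. Every $f\in\mathcal T$ satisfies $f(x+z)\le f(x)+u(z)$.

For a sufficiently fine finite set $P\subset I^m$, the function $f(x)=\min_{p\in P}\{g(p)+u(x-p)\}$ is within $\epsilon/3$ of $g$, and hence so is $f^*$. Choose $c$ with $2c=r$ and let $h(x)=\frac12+Lh_m(x-c)$, so that $h^*=h$. Define

$$q=\operatorname{med}\{f,f^*,h\},\qquad \theta=\operatorname{med}\{u^*,q,u\}.$$

Both functions are symmetric and belong to $\mathcal T$. Since $|q-g|\le\epsilon/3$, the function $q$ is positive and satisfies (1). Since $u(r)\ge1$, we have $u^*\le u$ and so $\theta=\max\{u^*,\min\{q,u\}\}$. Therefore $\theta(o)=0$ and $\theta>0$ elsewhere.

Consider a triple $(x,y,z)$. If $\theta=u$ at one of its points, say $z$, then $\theta(x)+\theta(z)\ge\theta(x+z)=1-\theta(y)$. Otherwise $\theta\ge q$ at all three points. In both cases (1) holds, so $\theta$ is minimal. Since it vanishes only at $o$, it is a facet by Theorem 8.

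Finally, (2) with $p=o$ gives $q\le u+2\epsilon$, and symmetry gives $q\ge u^*-2\epsilon$. Hence $|\theta-q|\le2\epsilon$ and $|\theta-\phi|<4\epsilon$. □

For discontinuous functions it is convenient to drop the symmetry condition first. Let $\mathcal S$ be the set of subadditive functions $\rho:I^m\to[0,1]$ with $\rho(o)=0$ and $\rho(r)=1$. This set is closed under maxima and pointwise limits. Symmetry is restored by an operation that is applied to a gauge function in [15, Lemma 4].

**Proposition 10.** *If $\rho\in\mathcal S$, then $\sigma\rho=\operatorname{med}\{\rho^*,\frac12,\rho\}$ is minimal. The map $\sigma$ fixes minimal functions, preserves continuity, and commutes with pointwise limits.*

*Proof.* We have $0\le\rho^*\le\sigma\rho\le\rho$, and $\sigma\rho$ is symmetric. If two points of a triple have $\sigma\rho\ge\frac12$, then (1) holds. Otherwise two points, say $x$ and $y$, have $\sigma\rho<\frac12$. At these points $\sigma\rho=\rho$, so the sum over the triple is at least

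$$\rho(x)+\rho(y)+\rho^*(z)=\rho(x)+\rho(y)+1-\rho(x+y)\ge1.$$

The remaining assertions are immediate from the formula. □

**Definition 11.** *Let $A,B\subseteq I^m\times\mathbb R$. A function $\rho$ $\epsilon$-separates $(A,B)$ if $\rho(x)\le t+\epsilon$ for all $(x,t)\in A$ and $\rho(x)\ge t-\epsilon$ for all $(x,t)\in B$.*

Write $\operatorname{epi}\phi=\{(x,t):t\ge\phi(x)\}$ and $\operatorname{hyp}\phi=\{(x,t):t\le\phi(x)\}$. The next proposition is our main tool. It assumes no regularity of $\phi$.

**Proposition 12.** *Let $\phi$ be minimal, let $\epsilon>0$, and let $A\subseteq\operatorname{epi}\phi$ and $B\subseteq\operatorname{hyp}\phi$ be compact. Then some continuous $\rho\in\mathcal S$ $\epsilon$-separates $(A,B)$.*

*Proof.* We use a fill-in in the manner of [9, 11], with a penalty $\epsilon$ for each summand. Let

$$\rho_n(x)=\min\Big\{1,\ \inf\Big[n\,d(x,x_1+\dots+x_k)+\sum_{i=1}^k(t_i+\epsilon)\Big]\Big\},\tag{3}$$

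where the infimum is over $k\ge0$ and $(x_i,t_i)\in A$. The function $\rho_n$ is nonnegative, $n$-Lipschitz and zero at $o$. Concatenating two lists of summands shows that it is subadditive. Taking $k=1$ gives $\rho_n(x)\le t+\epsilon$ on $A$.

Suppose that, along some subsequence, $\rho_n(y_n)<s_n\le1$ with $y_n\to y$ and $s_n\to s$. Choose lists in (3) of value less than $s_n$. They have fewer than $1/\epsilon$ terms, and their sums lie within $1/n$ of $y_n$. Along a further subsequence $k$ is constant and each term converges to some $(x_i,t_i)\in A$. Then $y=\sum x_i$, and

$$\phi(y)+k\epsilon\le\sum_{i=1}^k(t_i+\epsilon)\le s,\qquad\text{with }k\ge1\text{ if }y\ne o.\tag{4}$$

If $\rho_n(r)<1$ infinitely often, then (4) with $y_n=r$ and $s_n=1$ gives $1+\epsilon\le1$. Hence $\rho_n\in\mathcal S$ for all large $n$.

Now suppose that for infinitely many $n$ there is $(y_n,\tau_n)\in B$ with $\rho_n(y_n)<\tau_n-\epsilon$. We may assume that these points converge to $(y,\tau)\in B$. Then (4) gives $\phi(y)\le\tau-\epsilon$, contradicting $B\subseteq\operatorname{hyp}\phi$. So $\rho_n$ has all the required properties for large $n$. □

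*Proof of Theorem 5.* Necessity in all three parts is clear, because the conditions of Theorem 3 pass to pointwise limits. For sufficiency, let $\phi$ be minimal.

*Part 1.* If $\phi\in\mathcal B_1$, then the set

$$\{(x,t):t>\phi(x)\}=\bigcup_{q\in\mathbb Q}\{\phi<q\}\times[q,\infty)$$

is $F_\sigma$. It is therefore the union of an increasing sequence of compact sets $A_n$. Likewise, $\{(x,t):t<\phi(x)\}$ is an increasing union of compact sets $B_n$. By Proposition 12, choose a continuous $\rho_n\in\mathcal S$ that $\frac1n$-separates $(A_n,B_n)$.

If $s<\phi(x)<t$, then $s-\frac1n\le\rho_n(x)\le t+\frac1n$ for all large $n$. Thus $\rho_n\to\phi$ pointwise, and so $\sigma\rho_n\to\phi$. By Proposition 9 there is $\theta_n\in\mathcal L_0$ within $1/n$ of $\sigma\rho_n$. Then $\theta_n\to\phi$.

*Part 3.* By Lusin's theorem, $\phi$ has continuous restrictions to increasing compact sets $C_n$ whose union $C$ has full measure. Repeat the construction of part 1 with $A_n=B_n$ equal to the graph of $\phi|_{C_n}$. Then $\theta_n\to\phi$ on $C\cap(r-C)$.

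*Part 2.* We adapt the scheme used for Choquet's capacitability theorem and for the separation theorems of Dyck and Preiss; see [12, Sections 28 and 30].

Let $\mathcal C$ be the smallest subset of $\mathcal S$ that contains the continuous members of $\mathcal S$ and is closed under pointwise limits of sequences. The set of $\rho\in\mathcal S$ with $\sigma\rho\in\bigcup_\alpha\mathcal L_\alpha$ has both properties, by Propositions 9 and 10. Since $\sigma\phi=\phi$, it suffices to show that $\phi\in\mathcal C$ when $\phi$ is Borel.

For continuous $\rho\in\mathcal S$, the set $\{\rho'\in\mathcal S:\max\{\rho,\rho'\}\in\mathcal C\}$ also has both properties, so it contains $\mathcal C$. The same argument now applies to any $\rho\in\mathcal C$. Thus $\mathcal C$ is closed under maxima, and therefore under upper limits of sequences.

The nonempty Borel sets $\operatorname{epi}\phi$ and $\operatorname{hyp}\phi$ are the images of $\mathcal N=\mathbb N^{\mathbb N}$ under continuous maps $a$ and $b$ [12, Section 13]. For a finite or infinite sequence $s$ of natural numbers, let

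$$\mathcal N_s=\{\omega\in\mathcal N:\omega_i\le s_i\text{ for every index }i\text{ of }s\}.$$

Fix $\epsilon>0$. Call a finite sequence $s$ *good* if some member of $\mathcal C$ $\epsilon$-separates $(a(\mathcal N_s),b(\mathcal N_s))$. The sets $\mathcal N_{(s,j)}$ increase to $\mathcal N_s$ as $j\to\infty$. Hence, if each $(s,j)$ is good with separating function $\rho_j$, then $s$ is good with separating function $\limsup_j\rho_j$.

Suppose that the empty sequence is not good. Then there is an infinite sequence $s$ with no good initial segment $s|k$. The set $\mathcal N_s$ is compact. By Proposition 12, some continuous $\rho\in\mathcal S$ $\frac\epsilon2$-separates $(a(\mathcal N_s),b(\mathcal N_s))$. By continuity, $\rho$ $\epsilon$-separates $(a(O),b(O))$ for some open $O\supseteq\mathcal N_s$.

We claim that $\mathcal N_{s|k}\subseteq O$ for some $k$. Otherwise choose $\omega^k\in\mathcal N_{s|k}\setminus O$ for every $k$. Each coordinate of this sequence is eventually bounded by the corresponding entry of $s$. So a subsequence converges to a point of $\mathcal N_s\setminus O$, which is impossible. Thus some $s|k$ is good, a contradiction.

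The empty sequence is therefore good, which means that some $\rho\in\mathcal C$ satisfies $|\rho-\phi|\le\epsilon$ everywhere. As $\epsilon$ is arbitrary, $\phi\in\mathcal C$. □

## 3 Discontinuous extreme inequalities beyond the first limit

Our three families are instances of one construction. To analyze it we use the Interval Lemma in its form for bounded functions.

**Proposition 13** (see [4, Section 4])**.** *Let $\psi:\mathbb R\to\mathbb R$ be bounded, and let $U,V$ be nondegenerate closed intervals. If $\psi(x)+\psi(y)=\psi(x+y)$ for all $x\in U$ and $y\in V$, then $\psi$ is affine on $U$, $V$ and $U+V$, with a common slope.* □

**Definition 14.** *A perturbation of a minimal function $\phi$ is a bounded function $\psi$, with $\psi(o)=0$, whose sum over every tight triple of $\phi$ is zero.*

Since $(o,x,r-x)$ is tight, every perturbation satisfies $\psi(r-x)=-\psi(x)$.

Choose a coordinate $j$ and a sign so that the homomorphism $\chi:I^m\to I^1$, $\chi(x)=\pm x_j$, satisfies $\chi(r)\in(0,\frac12]$.

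**Proposition 15.** *Let $\phi$ be minimal.*

1. *If $\theta$ is valid and tight wherever $\phi$ is tight, then $\theta-\phi$ is a perturbation. Hence $\phi$ is a facet if its only perturbation is $0$.*
2. *If $\phi$ takes finitely many values and vanishes only at $o$, then for every perturbation $\psi$ the functions $\phi\pm\epsilon\psi$ are minimal for small $\epsilon>0$.*
3. *If $\phi$ is minimal for $PI(\chi(r),1)$, then $\phi\circ\chi$ is minimal for $PI(r,m)$. Its perturbations are the functions $\psi\circ\chi$, where $\psi$ is a perturbation of $\phi$.*

*Proof.* A tight triple is a solution at which $\phi$ is tight, so $\theta$ sums to $1$ on it. In particular $\theta$ is symmetric, and hence bounded by $1$. This proves part 1.

In part 2, the positive values of $\phi$ and the positive slacks in (1) are bounded away from zero. So Theorem 3 applies to $\phi\pm\epsilon\psi$.

In part 3, minimality follows from Theorem 3. Let $\Psi$ be a perturbation of $\phi\circ\chi$ and let $k\in\ker\chi$. The triples $(k,x,r-x-k)$ are tight, so $\Psi(x+k)=\Psi(x)+\Psi(k)$ for all $x$. Boundedness forces $\Psi(k)=0$. Thus $\Psi$ factors through $\chi$. Finally, $\chi$ maps the tight triples of $\phi\circ\chi$ onto those of $\phi$. □

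We therefore work with one row and compose with $\chi$ at the end. In the rest of this section, $r$ denotes the real number $\chi(r)\in(0,\frac12]$. Put $\ell=(r-1)/4$ and $J=[0.3r,\,0.36r]$.

**Definition 16.** *A function $w:J\to[\frac14,\frac12]$ is admissible if it takes the value $\frac14$ and satisfies (1) for the triples contained in $J$. For admissible $w$, define $\phi_w$ on the half circle $[2\ell,r/2]$ by*

$$\phi_w(x)=\begin{cases}0&x=0,\\ \frac14&x\in[\ell,r/4]\setminus\{0\},\\ w(x)&x\in J,\\ \frac12&\text{otherwise},\end{cases}$$

*and extend it to $I^1$ by $\phi_w(r-x)=1-\phi_w(x)$.*

Only triples with all three values below $\frac12$ need to be checked for admissibility.

**Proposition 17.** *The function $\phi_w$ is minimal, and its perturbations vanish outside $J\cup(r-J)$. Their restrictions to $J$ are exactly the bounded functions that vanish where $w\in\{\frac14,\frac12\}$ and sum to zero on all tight triples in $J$.*

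*Proof.* Triples containing $o$ are tight by symmetry. On any other triple all values are at least $\frac14$. If one value is at least $\frac12$, then (1) holds, with equality only for the values $(\frac14,\frac14,\frac12)$.

In the remaining case, all three points lie in $[\ell,r/4]\cup J$. Their sum as real numbers lies in $(r-1,r+1)$, so it equals $r$. Since $r/4+2(0.36r)<r$, all three points lie in $J$, and (1) holds by admissibility. Thus $\phi_w$ is minimal.

This list of tight triples also shows that every function on $J$ of the stated kind extends to a perturbation: extend it by $0$ to $[2\ell,r/2]$, and then by $\psi(r-x)=-\psi(x)$.

Conversely, let $\psi$ be a perturbation. We must show that it vanishes at the points of $[2\ell,r/2]$ where $\phi_w\in\{\frac14,\frac12\}$. The map $x\mapsto r-x$ fixes $r/2$ and $2\ell$ in $I^1$, so $\psi(r/2)=\psi(2\ell)=0$. Also,

$$\psi(x)+\psi(y)=\psi(x+y)\quad\text{if }\phi_w(x)=\phi_w(y)=\tfrac14\text{ and }\phi_w(x+y)=\tfrac12.\tag{5}$$

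For each $x\in(0,r/4)$ there is $y\in(0,r/4)$ with $x+y\in(r/4,0.3r)$, and (5) applies near $(x,y)$. By Proposition 13, $\psi$ is locally affine on $(0,r/4)$, so $\psi(x)=cx+c_0$ there. Applying (5) to $(u/2,u/2)$ gives

$$\psi(u)=cu+2c_0\quad\text{for }u\in(r/4,r/2)\text{ with }\phi_w(u)=\tfrac12.$$

If $\kappa=r/4$, or if $\kappa\in J$ and $w(\kappa)=\frac14$, then (5) applied to $(\kappa,0.4r-\kappa)$ gives $\psi(\kappa)=c\kappa+c_0$. From $2\psi(r/4)=\psi(r/2)=0$ we obtain $c_0=-cr/4$.

On the negative side, use pairs $x,y\in(\ell,0)$ with $x+y<\ell$. The same steps give a constant $c'$ such that $\psi(x)=c'(x-\ell)$ on $[\ell,0)$ and $\psi(u)=c'(u-2\ell)$ on $[2\ell,\ell)$.

Now fix $\kappa\in J$ with $w(\kappa)=\frac14$. For $u\in(r/4,0.3r)$, the point $x=u-\kappa$ lies in $(-0.11r,0)$. This interval is contained in $(\ell,0)$ because $r\le\frac12$. By (5), $\psi(x)=\psi(u)-\psi(\kappa)=c(x-r/4)$. Hence $c(x-r/4)=c'(x-\ell)$ on an interval. Since $\ell\ne r/4$, we conclude that $c=c'=c_0=0$. □

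In particular, if an admissible $w$ takes only the values $\frac14$ and $\frac12$, then $\phi_w\circ\chi$ is a facet.

### 3.1 Facets at every countable stage

*Proof of the first assertion of Theorem 6.* Let $J_0=[0.3r,0.32r]$. For $f:J_0\to[0,1]$, set $w=\frac12-\frac14f$ on $J_0$, $w(0.33r)=\frac14$, and $w=\frac12$ elsewhere on $J$. Three points at which $w<\frac12$ have sum at most $0.99r$, so $w$ is admissible. Write $\Phi_f=\phi_w\circ\chi$.

If $f$ has Baire class one, then so does $\Phi_f$, and $\Phi_f\in\mathcal L_1$ by Theorem 5. The map $f\mapsto\Phi_f$ commutes with pointwise limits, and approximating functions can be truncated to $[0,1]$ without raising their class. By transfinite induction, $\Phi_f\in\mathcal L_\alpha$ whenever $f$ has Baire class $\alpha\ge1$.

Let $f$ be the indicator of a subset of $J_0$ that is $\mathbf\Sigma^0_\alpha$ but not $\mathbf\Pi^0_\alpha$; such sets exist by [12, Section 22]. Then $f$ has Baire class $\alpha$ and no lower class. Hence $\Phi_f\in\mathcal L_\alpha$, and $\Phi_f\notin\mathcal B_\beta$ for $\beta<\alpha$. It is a facet by Propositions 15 and 17. □

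### 3.2 A facet of Baire class two that is not a double limit

This example is in the spirit of Dougherty's monotone Borel sets that are not positive at their own level [8].

Enumerate the finite binary strings as $s_1,s_2,\dots$. The sets of strings form a Cantor space in the product topology. For such a set $A$, put

$$x_A=\frac r{100}\sum_{s_i\in A}10^{-i}\in[0,r/900].$$

For $\beta\in\{0,1\}^{\mathbb N}$, let $[\beta]$ be the set of its finite initial segments. Let $D$ be the set of $\beta$ with infinitely many ones, and let

$$\mathcal H=\{A:A\subseteq[\beta]\text{ for some }\beta\in D\}.$$

With $a=0.31r$, $b=0.34r$ and $c=0.35r$, define

$$K=\{a+x_A:A\in\mathcal H\}\cup\{b-x_A:A\in\mathcal H\}\cup\{c-x_A:A\notin\mathcal H\}.$$

Let $w=\frac14$ on $K$ and $w=\frac12$ on $J\setminus K$. The next proposition completes the proof of Theorem 6.

**Proposition 18.** *The function $\phi_w\circ\chi$ is a facet in $\mathcal B_2\setminus\mathcal L_2$.*

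*Proof.* Every sum of three of $a,b,c$, other than $a+b+c$, differs from $r$ by at least $0.01r$. A triple in $K$ would therefore give $x_A=x_{A'}+x_{A''}$ with $A\in\mathcal H$ and $A''\notin\mathcal H$. Comparing digits gives $A''\subseteq A$, which is impossible. So $w$ is admissible and $\phi_w\circ\chi$ is a facet.

The family $\mathcal H$ consists of the finite chains of strings, together with the chains that contain strings with arbitrarily many ones. The first part is countable and the second is $G_\delta$. Hence $\mathcal H$ and its complement are both $\mathbf\Sigma^0_3$. Since $A\mapsto x_A$ is a homeomorphism onto a compact set, $\phi_w\circ\chi\in\mathcal B_2$.

Suppose that $\phi_w\circ\chi\in\mathcal L_2$. Restricting to the $j$th coordinate circle, we obtain subadditive functions $\phi_n$ of Baire class one on $I^1$ with $\phi_n\to\phi_w$ pointwise. Define

$$\begin{aligned}
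U_N&=\{A:\phi_n(a+x_A)\le0.3\text{ and }\phi_n(b-x_A)\le0.3\ \ \forall n\ge N\},\\
W_N&=\{A:\phi_n(a+b+x_A)\le0.6\ \ \forall n\ge N\}.
\end{aligned}$$

These sets are $G_\delta$. The sets $U_N$ increase and cover $\mathcal H$. Moreover $W_N\subseteq\mathcal H$, since $\phi_w(a+b+x_A)=1-\phi_w(c-x_A)=\frac34$ for $A\notin\mathcal H$.

Let $[\beta]_N$ be the set of strings in $[\beta]$ of length at least $N$. Let $D_N$ be the set of $\beta$ such that every finite subset of $[\beta]_N$ belongs to $W_N$. Each $D_N$ is closed. We show that $D=\bigcup_ND_N$.

If $\beta\in D_N$, then $W_N$ meets the Cantor space of subsets of $[\beta]_N$ in a dense $G_\delta$ set. It therefore contains an infinite $A\subseteq[\beta]$. This $A$ belongs to $\mathcal H$ and determines $\beta$, so $\beta\in D$.

Conversely, let $\beta\in D$. The sets $U_N$ cover the space of subsets of $[\beta]$. By Baire's theorem, some $U_N$ is comeager in a nonempty basic open subset $O$ of this space. Increasing $N$, we may assume that $O$ constrains only strings of length less than $N$.

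Let $F\subseteq[\beta]_N$ be finite. The map $A\mapsto A\triangle F$ is a homeomorphism of $O$, and the members of $O$ disjoint from $F$ form a nonempty open set. So there is $A\in O$, disjoint from $F$, with $A\in U_N$ and $A\cup F\in U_N$. For $n\ge N$, subadditivity gives

$$\phi_n(a+b+x_F)\le\phi_n(a+x_{A\cup F})+\phi_n(b-x_A)\le0.6.$$

Thus $F\in W_N$, and so $\beta\in D_N$.

It follows that $D$ is $F_\sigma$. Its complement is then a countable dense $G_\delta$ subset of $\{0,1\}^{\mathbb N}$, contradicting Baire's theorem. □

### 3.3 An inequality whose decompositions are all nonmeasurable

We first construct a homogeneous linear system whose nonzero bounded solutions are all nonmeasurable. We then encode it in the tight triples of some $\phi_w$.

The system uses a free group with continuum many generators. Such groups, and the use of free actions to defeat invariant measures, come from the theory of the Banach–Tarski paradox; see [17]. Here every unknown is given its own pair of generators. This is what excludes even solutions supported on null sets.

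**Proposition 19.** *There are nontrivial finite groups $G_1,G_2,\dots$ and continuous maps $g,h$ from $G=\prod_{n\ge1}G_n$ to itself with the following property. The system*

$$v(x)=v(y)+v(g(x)y)+v(h(x)y)\qquad\forall x,y\in G\tag{6}$$

*has a nonzero bounded solution, but $0$ is its only bounded solution that is measurable for the completed Haar measure $\nu$ of $G$.*

*Proof.* Free groups are residually finite. We can therefore choose $G_n$ inductively, together with elements $g_s,h_s\in G_n$ indexed by $s\in G_1\times\dots\times G_{n-1}$, so that no nonempty reduced word of length at most $n$ in these elements is the identity. Let the $n$th coordinates of $g(x)$ and $h(x)$ be $g_s$ and $h_s$, where $s=(x_1,\dots,x_{n-1})$. Both maps are continuous.

A nonempty reduced word in the elements $g(x),h(x)$ involves finitely many $x$. For large $n$ these have distinct initial segments, so the $n$th coordinate of the word is not the identity. Thus the elements $g(x),h(x)$, $x\in G$, freely generate a free subgroup of $G$.

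Let $v$ be a bounded measurable solution of (6). Integrating over $y$ gives $v(x)=3\int v\,d\nu$ for *every* $x$. Hence $v$ is a constant $c$ with $c=3c$, and $v=0$.

To find a nonzero solution, consider the graph on $G$ with edges $\{y,g(x)y\}$ and $\{y,h(x)y\}$. Its components are Cayley graphs of a free group, so they are trees. Its edges are partitioned by the two-edge paths $P(x,y)$ with vertices $g(x)y,\ y,\ h(x)y$. Using the axiom of choice, select a root in each tree.

Given $t\in[-1,1]^G$, define $Tt\in[-1,1]^G$ by recursion on the distance to the root. Set $Tt=1$ at the roots. If $u$ is the vertex of $P(x,y)$ nearest to the root, give each of the other two vertices the value

$$\tfrac12\big(t(x)-Tt(u)\big).$$

Every vertex that is not a root receives exactly one value, from the path containing the edge to its parent. By construction, the sum of $Tt$ over $P(x,y)$ equals $t(x)$.

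Each coordinate of $Tt$ is an affine function of finitely many coordinates of $t$. So $T$ is a continuous affine self-map of the compact convex set $[-1,1]^G$. By the Markov–Kakutani theorem it has a fixed point. This fixed point solves (6) and equals $1$ at the roots. □

We next rewrite (6) with three terms in each equation. Let $G'=\{y':y\in G\}$ be a copy of $G$, and index the unknowns by the disjoint union $\mathcal V=G\sqcup G'\sqcup G^2\sqcup\{\star\}$. For $x,y\in G$, consider

$$\begin{aligned}
v(\star)+v(\star)+v(\star)&=0,& v(y)+v(g(x)y)+v(x,y)&=0,\\
v(y)+v(y')+v(\star)&=0,& v(x)+v((h(x)y)')+v(x,y)&=0.
\end{aligned}\tag{7}$$

Restriction to $G$ is a bijection from the bounded solutions of (7) to those of (6). The equations are indexed by $\mathcal E=\{\star\}\sqcup G\sqcup G^2\sqcup G^2$. Equation $e$ has the form $\sum_{i=1}^3v(p_i(e))=0$, where the maps $p_i:\mathcal E\to\mathcal V$ are continuous.

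Let $d_0=2$ and $d_n=|G_n|$ for $n\ge1$, and put

$$\Omega=\prod_{n\ge0}\{0,\dots,d_n-1\},\qquad Z=\prod_{n\ge0}\{0,\dots,2^{n+2}-1\}.$$

Identify $G$, coordinate by coordinate, with the half of $\Omega$ whose initial coordinate is $0$. Every compact zero-dimensional metrizable space embeds in a Cantor space. So we may embed $\mathcal V\setminus G$ in the other half of $\Omega$, and $\mathcal E$ in $\{0,1\}^{\mathbb N}\subset Z$.

Let $\tau=10^{-5}r$, $\delta=\tau/4$, $N_n=2^{n+2}d_n+1$ and $M_n=N_0\cdots N_n$. For $\omega\in\Omega$ and $z\in Z$, define

$$\xi(\omega)=\delta\sum_{n\ge0}\frac{\omega_n}{M_n},\qquad\eta(z)=\delta\sum_{n\ge0}\frac{d_nz_n}{M_n}.$$

**Proposition 20.** *The map $(\omega,z)\mapsto\xi(\omega)+\eta(z)$ is a homeomorphism onto a compact set $C\subset[0,\delta]$ of positive measure. It carries the product of the uniform measures to normalized Lebesgue measure on $C$.*

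*Proof.* The digit $\omega_n+d_nz_n$ runs bijectively over $\{0,\dots,N_n-2\}$. Mixed-radix expansions that never use the top digit $N_n-1$ are unique. Hence the map is a continuous injection of a compact space. The measure of $C$ is $\delta\prod_n(1-1/N_n)$, which is positive because $\sum_n1/N_n<\infty$. Cylinders of the same length have images that are disjoint translates of one another, and this gives the last assertion. □

**Definition 21.** *Let $a=r/3+\tau$ and $b_i=r/3+n_i\tau$, where $(n_1,n_2,n_3,n_4)=(10,100,-110,1000)$. For $p\in\mathcal V$, $e\in\mathcal E$, $q\in G$ and $z\in Z$, put*

$$\begin{aligned}
&X(p)=a+\xi(p),\\
&Y_1(e)=b_1+\eta(e),\qquad Y_2(e)=b_2+\eta(e),\qquad Y_3(e)=b_3-\eta(2e),\\
&K_i(e)=r-X(p_i(e))-Y_i(e)\qquad(i=1,2,3),\\
&Y_4(q,z)=b_4-\xi(q)-\eta(z),\qquad K_4(z)=r-a-b_4+\eta(z).
\end{aligned}$$

*Denote the ranges of these maps by $X$, $Y_i$ and $K_i$. Let $w=\frac5{12}$ on $X$, $w=\frac13$ on each $Y_i$, $w=\frac14$ on each $K_i$, and $w=\frac12$ elsewhere on $J$.*

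Each of the nine sets is compact and lies within $\delta$ of $r/3+n\tau$, where the *label* $n$ is $1$ for $X$, $n_i$ for $Y_i$, and $-1-n_i$ for $K_i$. The labels are distinct integers of absolute value at most $1001$. So the sets are disjoint subsets of $J$, and $w$ is well defined.

**Proposition 22.** *The triples contained in the union of the nine sets are exactly*

$$(Y_1(e),Y_2(e),Y_3(e)),\qquad(X(p_i(e)),Y_i(e),K_i(e))\ \ (i\le3),\qquad(X(q),Y_4(q,z),K_4(z)).$$

*All of them are tight, and hence $w$ is admissible.*

*Proof.* The listed points form triples by definition, and $w$ sums to $1$ on each of them.

Conversely, since $3\delta<\tau$, the labels of any triple sum to zero. Reducing modulo $10$ shows that the triple has as many points in $X$ as in $\bigcup K_i$. If it has none, its labels must be $10,100,-110$. If it has one of each, it has type $(X,Y_i,K_i)$ for some $i$. We now use the injectivity in Proposition 20 in four cases.

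1. A triple $(Y_1(e),Y_2(e'),Y_3(e''))$ gives $\eta(e+e')=\eta(2e'')$. Since these are $0/1$ sequences, $e=e'=e''$.
2. A triple $(X(p),Y_i(e'),K_i(e))$ with $i\le2$ gives $\xi(p)+\eta(e')=\xi(p_i(e))+\eta(e)$. So $p=p_i(e)$ and $e'=e$.
3. A triple $(X(p),Y_3(e'),K_3(e))$ gives $\xi(p)+\eta(2e)=\xi(p_3(e))+\eta(2e')$, with the same conclusion.
4. A triple $(X(p),Y_4(q,z'),K_4(z))$ gives $\xi(p)+\eta(z)=\xi(q)+\eta(z')$. So $p=q$ and $z=z'$. □

*Proof of Theorem 7.* Let $\phi=\phi_w\circ\chi$, with $w$ as in Definition 21. This function is minimal, and its values are $0,\frac14,\frac13,\frac5{12},\frac12,\frac7{12},\frac23,\frac34,1$. Each level set is a finite Boolean combination of closed sets, and hence is $F_\sigma$. By Theorem 5, $\phi\in\mathcal L_1$.

By Propositions 17 and 22, the perturbations $\psi$ of $\phi_w$ correspond bijectively to the bounded solutions $v$ of (7) through

$$\psi(X(p))=v(p),\qquad\psi(Y_i(e))=-v(p_i(e))\ \ (i\le3),\qquad\psi(Y_4(q,z))=-v(q),\tag{8}$$

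with $\psi=0$ elsewhere on $J$. Proposition 19 therefore gives a nonzero perturbation $\psi$. By Proposition 15, the functions $(\phi_w\pm\epsilon\psi)\circ\chi$ are minimal for small $\epsilon$. So $\phi$ is not extreme.

Now let $\theta$ be a measurable valid function that is tight wherever $\phi$ is tight. By Proposition 15, $\theta-\phi=\psi\circ\chi$ for a perturbation $\psi$ of $\phi_w$, and $\psi$ is measurable by Fubini's theorem. By (8) and Proposition 20, the function $(q,z)\mapsto v(q)$ is measurable for the completed product measure on $G\times Z$. A second application of Fubini's theorem shows that $v|_G$ is $\nu$-measurable. Proposition 19 gives $v=0$, so $\theta=\phi$. This proves part 2.

The two terms of a nontrivial convex decomposition of $\phi$ differ from $\phi$ and are tight wherever $\phi$ is tight. They are therefore nonmeasurable.

Finally, the minimal functions form a compact convex set under pointwise convergence. Those that are tight wherever $\phi$ is tight form a nonempty closed face. By the Krein–Milman theorem this face has extreme points, and they are extreme valid functions. Every extreme function in the face differs from $\phi$ by part 1, so it is nonmeasurable by part 2. □

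The construction of $\phi$ and the proof of part 2 use only dependent choice. Assuming the consistency of an inaccessible cardinal, Solovay [16] constructed a model of set theory with dependent choice in which all sets of reals are Lebesgue measurable. In that model $\phi$ is a facet, whereas under the axiom of choice it is not even extreme.

## 4 Extremality under one-sided continuity

The functions $\phi_w$ are at least $\frac14$ everywhere except at the origin. We now show that decompositions inherit continuity when $\phi$ tends to zero at the origin from some side.

**Definition 23.** *A minimal function $\phi$ is one-sided continuous if there is an open set $U\subseteq I^m$, with $o$ in its closure, such that $\phi(u)\to0$ as $u\to o$ in $U$.*

By subadditivity, this holds if $\phi$ tends to $0$ along $m$ linearly independent rays at $o$. On a subgroup $H$ containing $r$, we call a function minimal if it satisfies the conditions of Theorem 3 on $H$. We call it extreme if it is moreover not the average of two distinct such functions.

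**Theorem 24.** *Let $\phi$ be a one-sided continuous minimal function for $PI(r,m)$.*

1. *If $\phi=\frac12\phi_1+\frac12\phi_2$ with $\phi_1,\phi_2$ valid, then $\phi_1$ and $\phi_2$ are continuous wherever $\phi$ is.*
2. *Let $H$ be a dense subgroup containing $r$ and all discontinuity points of $\phi$. Then $\phi$ is extreme if and only if $\phi|_H$ is extreme.*

*Proof.* Let $H$ be as in part 2, and suppose that $\phi|_H=\frac12\theta_1+\frac12\theta_2$ with $\theta_1,\theta_2$ minimal on $H$. Then $\theta_i\le2\phi$ on $H$.

Let $x\in I^m$ be a continuity point of $\phi$ and let $\epsilon>0$. Choose $\delta$ so that $\phi<\epsilon$ on $U'=\{u\in U:d(u,o)<\delta\}$, and so that $\phi$ varies by less than $\epsilon$ on the $\delta$-ball around $x$. Pick $p\in H\cap(x+U')$. For $y\in H$ close enough to $x$, we have $p-y\in U'$, and therefore

$$\theta_i(p)-\theta_i(y)\le\theta_i(p-y)\le2\epsilon\qquad(i=1,2).$$

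The two left-hand sides add up to $2(\phi(p)-\phi(y))\ge-2\epsilon$. Hence $|\theta_i(p)-\theta_i(y)|\le4\epsilon$. So the oscillation of $\theta_i$ on the part of $H$ in a ball around $x$ tends to zero with the radius. Taking $H=I^m$ proves part 1.

If $\phi|_H$ is extreme, then the functions $\phi_1,\phi_2$ of part 1 agree on $H$. They are continuous at every point outside $H$, so they agree everywhere. Thus $\phi$ is extreme.

Conversely, suppose that $\theta_1\ne\theta_2$. Extend each $\theta_i$ to the points outside $H$ by taking limits along $H$. The extensions are nonnegative and symmetric, and their average is $\phi$. A triple not contained in $H$ has at least two points outside $H$. It is therefore a limit of triples in $H$ in which its point in $H$, if there is one, stays fixed. So the extensions satisfy (1), and $\phi$ is not extreme. □

For minimal functions, part 1 extends [7, Proposition 14] to all dimensions and removes piecewise linearity. Part 2, with $H$ the union of the finite groups used there, gives the extremality conclusion of [7, Proposition 17].

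## 5 Conclusion

The limiting procedure behind the discontinuous extreme inequalities of [7] has an exact range. One limit of continuous piecewise linear facets gives all minimal functions of Baire class one. Iterated limits give all Borel minimal functions, and no countable number of stages gives all Borel facets. Already after one limit there are non-extreme inequalities that can be decomposed only with nonmeasurable functions. An extremality proof may therefore not assume in general that the terms of a decomposition are measurable. Under one-sided continuity, they are continuous wherever the given function is.

These results concern the structure of the infinite problem. For integer programs with rational data, continuous minimal functions suffice [3]. We do not know whether the phenomenon of Theorem 7 can occur for a piecewise linear function with finitely many pieces, and we do not have an intrinsic description of $\mathcal L_\alpha$ for $\alpha\ge2$.

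## References

[1] Basu, A., Conforti, M., Cornuéjols, G., Zambelli, G.: A counterexample to a conjecture of Gomory and Johnson. Math. Program. **133**, 25–38 (2012)

[2] Basu, A., Conforti, M., Di Summa, M.: An extreme function which is nonnegative and discontinuous everywhere. arXiv:1802.01499 (2018)

[3] Basu, A., Conforti, M., Di Summa, M., Paat, J.: The structure of the infinite models in integer programming. In: IPCO 2017, 63–74. Springer (2017)

[4] Basu, A., Hildebrand, R., Köppe, M.: Light on the infinite group relaxation I: Foundations and taxonomy. 4OR **14**, 1–40 (2016)

[5] Basu, A., Hildebrand, R., Köppe, M., Molinaro, M.: A $(k+1)$-slope theorem for the $k$-dimensional infinite group relaxation. SIAM J. Optim. **23**, 1021–1040 (2013)

[6] Basu, A., Hildebrand, R., Molinaro, M.: Minimal cut-generating functions are nearly extreme. Math. Program. **172**, 329–349 (2018)

[7] Dey, S.S., Richard, J.-P.P., Miller, L.A., Li, Y.: Extreme inequalities for infinite group problems. Manuscript, April 3, 2006. Journal version: On the extreme inequalities of infinite group problems. Math. Program. **121**, 145–170 (2010). Statement numbers refer to the manuscript.

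[8] Dougherty, R.: Monotone but not positive subsets of the Cantor space. J. Symbolic Logic **52**, 817–818 (1987)

[9] Gomory, R.E., Johnson, E.L.: Some continuous functions related to corner polyhedra, I and II. Math. Program. **3**, 23–85 and 359–389 (1972)

[10] Gomory, R.E., Johnson, E.L.: T-space and cutting planes. Math. Program. **96**, 341–375 (2003)

[11] Johnson, E.L.: On the group problem for mixed integer programming. Math. Program. Study **2**, 137–179 (1974)

[12] Kechris, A.S.: Classical Descriptive Set Theory. Springer (1995)

[13] Köppe, M., Zhou, Y.: Equivariant perturbation in Gomory and Johnson's infinite group problem. VI. The curious case of two-sided discontinuous minimal valid functions. arXiv:1605.03975 (2016)

[14] Köppe, M., Zhou, Y.: Facets, weak facets, and extreme functions of the Gomory–Johnson infinite group problem. arXiv:1911.06199 (2019)

[15] Lebair, T.M., Basu, A.: Approximation of minimal functions by extreme functions. arXiv:1708.04344 (2017)

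[16] Solovay, R.M.: A model of set-theory in which every set of reals is Lebesgue measurable. Ann. of Math. **92**, 1–56 (1970)

[17] Wagon, S.: The Banach–Tarski Paradox. Cambridge University Press (1985)
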